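\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Tournament Robustness via Byes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A knockout tournament can be protected against manipulated games by seeding each player several times. Efremenko, Molter, and Zehavi built binary tournament trees of polynomial size in which a player who beats all others wins even if a fraction $\alpha<1/3$ of the games on every leaf-to-root path is manipulated. For balanced trees and many players, Berlekamp's bound for feedback codes shows that $1/3$ cannot be improved.

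We ask what happens if some seeds receive \emph{byes}, so that the paths have different lengths and each may contain manipulations in proportion to its own length. We show that every fixed fraction $\alpha<1/2$ can then be tolerated with polynomial size, and that no tree for three or more players tolerates $1/2$. For every fixed $\alpha\le 2/5$ we determine the minimum height up to a factor $1+o(1)$. We also show that if the longest path may be at most $\kappa$ times as long as the shortest, where $1\le\kappa\le3$, then the threshold for many players is exactly $\kappa/(2\kappa+1)$.
\end{abstract}

\section{Introduction}

In a \emph{knockout tournament}, players are placed at the leaves of a binary tree, and each inner vertex is a game between the winners at its two children. One bribed game can remove the best player. Efremenko, Molter, and Zehavi~\cite{EMZ} proposed to prevent this by placing each player at many leaves. For $n$ players and any $k$, they construct a tree of height about $1.44\log n+3k$ with the following guarantee: if there is a \emph{strongest player}, one who beats everybody else, then this player wins whenever every leaf-to-root path contains at most $k$ manipulated games. The tree does not depend on who the strongest player is. Taking $k$ to be a large multiple of $\log n$, they tolerate any fixed fraction below $1/3$ of manipulated games on each path, with polynomial size.

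Their trees come from codes for a channel with noiseless feedback, and Berlekamp~\cite{Ber} proved that $1/3$ is the limit for such codes. This suggests that $1/3$ is also the limit for tournaments. We show that it is not.

\subsection{Robustness via Byes}

The model of~\cite{EMZ} allows leaves at different depths. A leaf close to the root is a seed that receives \emph{byes} and enters in a late round. If every path has the same budget $k$, then byes are irrelevant, because a bye can be replaced by a game of a player against itself. If the budget of a path is a fraction of the games on it, then this replacement raises the budget, and the two trees are no longer equivalent. This leads to our question.

\begin{quote}
\emph{Can byes increase the fraction of manipulated games that a tournament tolerates on every path? If so, how far, and at what height?}
\end{quote}

Call a tree \emph{$\alpha$-robust} if the strongest player wins whenever every leaf-to-root path with $s$ games contains at most $\alpha s$ manipulated ones. The \emph{imbalance} of a tree is the ratio between the lengths of its longest and shortest such paths.

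\subsection{Main Technical Contribution}

The formal versions of the following statements are Theorems~\ref{thm:threshold}, \ref{thm:height}, and~\ref{thm:imbalance}.

\begin{theorem}[\textbf{Informal}]
For binary tournament trees with $n\ge3$ players, the following holds.
\begin{itemize}
\item \textbf{[Threshold.]} An $\alpha$-robust tree exists if and only if $\alpha<1/2$. For fixed $\alpha<1/2$ there is one of height $O(\log n)$, and hence of polynomial size.
\item \textbf{[Height.]} For fixed $0<\alpha\le2/5$ and $n\to\infty$, the minimum height of an $\alpha$-robust tree is $(1+o(1))\log n/R(\alpha)$, for an explicit function $R$.
\item \textbf{[Imbalance.]} For fixed $1\le\kappa\le3$, the supremum of the fractions that trees of imbalance at most $\kappa$ tolerate for all $n$ is $\kappa/(2\kappa+1)$.
\end{itemize}
\end{theorem}

The gain does not come from very short paths that forbid manipulations near the root. In Theorem~\ref{thm:threshold}, all paths can be made longer than any prescribed bound. So for fixed $0<\alpha<1/2$, one tree of height $O(k+\log n)$ is both $\alpha$-robust and robust against $k$ manipulations per path in the sense of~\cite{EMZ}.

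Byes also reduce the height below the old threshold, namely for all $\alpha$ strictly between $(3-\sqrt5)/4\approx0.191$ and $1/3$. The table lists the asymptotic height divided by $\log n$, rounded to one decimal.

\begin{center}
\begin{tabular}{lcccc}
\toprule
fraction $\alpha$ & $1/4$ & $3/10$ & $1/3$ & $2/5$\\
\midrule
balanced trees (attained by~\cite{EMZ}) & $5.8$ & $14.4$ & impossible & impossible\\
all trees (Theorem~\ref{thm:height}) & $5.3$ & $8.5$ & $12.6$ & $41.9$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Comparison with Other Notions of Robustness}

By Lemma~\ref{lem:char} below, balanced robust trees are equivalent to feedback codes of fixed length, that is, to strategies for searching with lies. Berlekamp~\cite{Ber} and Zigangirov~\cite{Zig} determined the optimal rate of these codes. It is $1-H(\alpha)$ up to $\alpha=(3-\sqrt5)/4$, and $(1-3\alpha)\log\frac{1+\sqrt5}2$ from there to $1/3$. Here $H$ is the binary entropy function. The fraction $1/2$ is approached in~\cite{EMZ} only by allowing games among three players.

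Spencer and Winkler~\cite{SW} showed that the threshold for searching with lies rises to $1/2$ if the fraction of lies is bounded on \emph{every prefix} of the answers. We impose no such condition. For example, if all paths have length at least $d$, then the manipulator may control all games in the last $\lfloor\alpha d\rfloor$ rounds.

The idea that a variable length can increase the tolerable fraction of noise is due to Agrawal, Gelles, and Sahai~\cite{AGS}, in the setting of interactive communication. Gupta and Zhang~\cite{GZ23} studied it with feedback, for two parties who exchange their inputs, and proved an upper bound of $1/3$ for that task over the binary alphabet. We are not aware of earlier results on the one-way problem that arises from tournaments.

\subsection{Connection to Protocols of Variable Length}

Like~\cite{EMZ}, we read a tournament tree from the root downwards as a communication protocol. For Boolean formulas with short-circuit errors, the passage from protocols to trees is due to Kalai, Lewko, and Rao~\cite{KLR}, and the converse to Braverman, Efremenko, Gelles, and Yitayew~\cite{BEGY}. Lemma~\ref{lem:char} adapts both arguments to paths of different lengths. A new effect appears here. A game lies on many paths, and the shortest one limits the number of manipulations from that game to the root. Thus one early leaf can protect a much deeper subtree next to it.

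Our lower bounds refine Berlekamp's attack so that it respects this effect. Our constructions use exponential weights with caps and an additional quadratic term, which are standard tools in online learning~\cite{CBL,WK}. As a by-product, we obtain binary feedback codes of variable length and positive rate that tolerate any fixed fraction of errors below $1/2$ (Proposition~\ref{prop:codes}).

\section{Tournaments and Manipulation}

Throughout, $\log$ has base two, $N=\{1,\dots,n\}$ is the set of players, and $n\ge3$.

\subsection{Knock-Out Tournaments with Byes}

We use the model of~\cite{EMZ}, and identify each player with the name of its seed position. A \emph{tournament tree} $T$ is a finite rooted full binary tree whose leaves are labeled with players, where labels may repeat. A \emph{winner function} $w$ chooses $w(i,j)\in\{i,j\}$ for all $i,j\in N$. Player $x$ is \emph{strongest} if $w(x,j)=w(j,x)=x$ for all $j$.

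A \emph{conduction} of $T$ assigns to each leaf its label, and to each inner vertex one of the players $i,j$ assigned to its children. We say that this player \emph{wins} the vertex. The game at the vertex is \emph{manipulated} if its winner is not $w(i,j)$.

A \emph{run} is a leaf-to-root path, and its \emph{length} is the number of games on it. We write $|v|$ for the depth of a vertex $v$, and $d(v)$ for the length of a shortest run through $v$. Note that $d(v)$ does not decrease when we move to a child, and that $d(v)\ge|v|+1$ for inner vertices. We write $d(T)$ and $h(T)$ for the lengths of a shortest and a longest run. The \emph{imbalance} of $T$ is $h(T)/d(T)$.

\subsection{Fractional Robustness in Tournaments}

\begin{definition}
A tournament tree is \emph{$\alpha$-robust} if the following holds for every winner function with a strongest player. If, in a conduction, every run of length $s$ contains at most $\alpha s$ manipulated games, then the strongest player wins the root.
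\end{definition}

Any player may be the strongest one. Hence every player occurs in an $\alpha$-robust tree $T$, and $h(T)\ge\log n$.

\section{Communication with Feedback and Variable Length}\label{sec:comm}

Alice wants to send an element of $N$ to Bob over a binary channel, and she sees every bit that he receives. A \emph{protocol} is a full binary tree, possibly infinite, with a \emph{question} $A_v\subseteq N$ at each inner vertex $v$. The players in $A_v$ \emph{point} to the left child of $v$, and all others point to the right child. A player \emph{errs} on the edge to the child that it does not point to.

Let $e_i(v)$ be the number of edges between the root and $v$ on which $i$ errs. This is the number of corrupted bits if Alice holds $i$ and the transmission reaches $v$. Let $e_{(1)}(v)\le\dots\le e_{(n)}(v)$ be these numbers in sorted order. The \emph{best} players at $v$ are those that come first in this order, with ties broken arbitrarily.

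Given $\alpha$, player $i$ is \emph{plausible} at $v$ if $e_i(v)\le\alpha|v|$. An \emph{$\alpha$-code} is a finite protocol with at most one plausible player at each leaf. We label the leaf with this player, or arbitrarily if there is none. Bob then decodes correctly whenever at most an $\alpha$ fraction of the bits actually sent is corrupted.

In this section we construct two infinite protocols that force the error counts to grow. Section~\ref{sec:robust} decides where to leave them.

\subsection{Choosing One Question}

Fix $\beta>0$ and $0<\delta<1$, and put
\[
\mu(\beta)=-\frac1\beta\ln\frac{1+\exp(-\beta)}2=\frac12-\frac{\ln\cosh(\beta/2)}\beta,
\qquad K=\frac{\ln n}\beta+\frac2{\delta^2}.
\]
The function $\mu$ is continuous, satisfies $1/2-\beta/8\le\mu(\beta)<1/2$, and tends to $0$ as $\beta\to\infty$. Let $\Delta$ be the set of probability vectors on $N$, and write $p(A)=\sum_{i\in A}p_i$. A set $P\subseteq\Delta\times[0,\mu(\beta)]$ is \emph{admissible} if it is compact and convex and contains a pair $(p,r)$ with all $p_i>0$. With the Euclidean norm, define
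\[
F_v(p,r)=\sum_i p_ie_i(v)-r|v|+\frac1\beta\sum_ip_i\ln p_i+\frac{\|p\|^2+r^2}{\delta^2},
\qquad \Psi_P(v)=\min_{(p,r)\in P}F_v(p,r).
\]
At the root we have $\Psi_P\ge-\beta^{-1}\ln n$. Moreover,
\begin{equation}\label{eq:readoff}
\Psi_P(v)\ge-\frac{\ln n}\beta-\delta|v|
\quad\Longrightarrow\quad
\sum_ip_ie_i(v)\ge(r-\delta)|v|-K\ \text{ for all }(p,r)\in P.
\end{equation}

\begin{lemma}\label{lem:step}
Let $P$ be admissible, and let $(p,r)$ minimize $F_v$ over $P$. Suppose that $r\le p(A)\le1-r$ for some $A\subseteq N$. Then there is a question at $v$ such that $\Psi_P(v')\ge\Psi_P(v)-\delta$ for both children $v'$ of $v$.
\end{lemma}

\begin{proof}
We may assume $p(A)\ge1/2$. While $p(A)>(1+\delta)/2$ and some $i\in A$ has $p_i\le\delta/2$, remove $i$ from $A$. At the end we still have $1/2\le p(A)\le1-r$, and either $p(A)\le(1+\delta)/2$ or $|A|<2/\delta$. We ask this set $A$.

Let $B\in\{A,N\setminus A\}$ be the set of players that err on the edge to $v'$. All $p_i$ are positive, because $x\ln x$ has slope $-\infty$ at $0$ and $P$ is admissible. Write $\KL(q\|p)=\sum_iq_i\ln(q_i/p_i)$. First-order optimality of $(p,r)$ gives, for all $(q,s)\in P$,
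\begin{equation}\label{eq:bregman}
F_{v'}(q,s)-\Psi_P(v)\ \ge\ q(B)-s+\frac{\KL(q\|p)}\beta+\frac{\|q-p\|^2+(s-r)^2}{\delta^2}.
\end{equation}
We show that the right-hand side is at least $-\delta$.
\begin{itemize}
\item Suppose that $p(A)\le(1+\delta)/2$, so that $p(B)\ge(1-\delta)/2$. By the Gibbs variational principle, $q(B)+\KL(q\|p)/\beta\ge g(p(B))$, where $g(x)=-\beta^{-1}\ln(1-x+x\exp(-\beta))$. The function $g$ is increasing, $g(1/2)=\mu(\beta)$, and $g'\le2$ on $[0,1/2]$. Hence $g(p(B))\ge\mu(\beta)-\delta\ge s-\delta$.
\item Suppose that $|A|<2/\delta$. Put $x=q(B)-p(B)$ and $y=s-r$. Since $|x|=|q(A)-p(A)|$, the Cauchy--Schwarz inequality gives $\|q-p\|^2\ge\delta x^2/2$. As $p(B)\ge r$, the right-hand side of~\eqref{eq:bregman} is at least
\[
x+\frac{x^2}{2\delta}-y+\frac{y^2}{\delta^2}\ \ge\ -\frac\delta2-\frac{\delta^2}4\ \ge\ -\delta.\qedhere
\]
\end{itemize}
\end{proof}

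\subsection{Separating the Best Player from Most Others}

If two players always point to different children, then their error counts add up to the depth. The first protocol nearly achieves this between the best player and all but a bounded number of players at once.

\begin{lemma}\label{lem:many}
Let $L\ge3$ be an integer and $n\ge L+3$. There is a protocol without leaves in which every vertex $v$ satisfies
\[
e_{(1)}(v)+e_{(L+3)}(v)\ge(1-6/L)|v|-3L\ln n-6L^2.
\]
\end{lemma}

\begin{proof}
Let $\beta=\delta=1/L$ and $W=2+3/L\le3$. Let $P$ consist of the pairs $(x/W,1/W)$ with $x=x'+x''$, where $x'\in\Delta$, $x''\in[0,1/L]^N$, and $x''(N)=1+3/L$. Since $1/W=1/2-3/(4L+6)\le1/2-\beta/8$, the set $P$ is admissible.

We claim that for every such $x$ there is a set $A$ with $1\le x(A)\le W-1$. Call $i$ \emph{heavy} if $x_i>3/L$, and \emph{light} otherwise. A heavy player has $x'_i>2/L$, so there are fewer than $L/2$ of them. Their total $x''$-mass is less than $1/2$. Hence the light players have $x$-mass more than $1/2$.

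If the heavy players have $x$-mass less than $1/2$, let $A$ consist of all of them. Otherwise, let $A$ be an inclusion-minimal set of heavy players with $x(A)\ge1/2$. Such a set is a singleton or has mass less than $1$. In both cases $x(A)\le1+1/L$, and $A$ together with all light players has mass at least $1$. Now add light players to $A$ one at a time, as long as $x(A)<1$. This ends with $1\le x(A)\le1+3/L$ and proves the claim.

So Lemma~\ref{lem:step} applies at every vertex, and~\eqref{eq:readoff} gives
\[
\sum_ix_ie_i(v)\ge(1-3/L)|v|-3L\ln n-6L^2
\]
for all $x$ as above. Put all of $x'$ on the best player, and spread $x''$ evenly over the $L+3$ best players. Then the left-hand side is at most $e_{(1)}(v)+e_{(L+3)}(v)+3|v|/L$.
\end{proof}

\subsection{Controlling the Three Best Players}

The second protocol bounds weighted averages of the three smallest error counts. The constant $3/7$ below is the radius for list decoding with feedback and lists of size two, which was determined by Gupta and Zhang~\cite{GZ24}. We need the weighted form and the exact coefficient of $\ln n$.

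\begin{lemma}\label{lem:three}
Let $1/3\le m_0\le3/7$, let $\beta>0$ satisfy $\theta:=\mu(\beta)/m_0\le1$, and let $0<\delta<1$. There is a protocol without leaves such that, for every vertex $v$ and every $m\in[1/3,m_0]$,
\[
(1-2m)\,e_{(1)}(v)+m\,e_{(2)}(v)+m\,e_{(3)}(v)\ \ge\ (\theta m-\delta)|v|-K.
\]
\end{lemma}

\begin{proof}
For each player $a$, let
\[
P_a=\{(p,\theta m):\ 1/3\le m\le m_0,\ p\in\Delta,\ p_a\le1-2m,\ p_i\le m\text{ for all }i\}.
\]
This set is admissible, since the uniform vector is allowed for $m=1/3$. Let $\Psi(v)=\max_a\Psi_{P_a}(v)$.

The maximum is attained by the best player $a$ at $v$. Indeed, let $(p,\theta m)\in P_a$ and $b\ne a$. If $p_b\le1-2m$, then this pair also lies in $P_b$. Otherwise $p_b>p_a$, and exchanging these two entries gives a pair in $P_b$ without increasing $F_v$.

Let $(p,\theta m)$ minimize $F_v$ over $P_a$. We find a set $A$ with $m\le p(A)\le1-m$.
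\begin{itemize}
\item Suppose that $p_a<1-2m$. Then $p_i\le p_a$ for all $i$, as otherwise moving a little mass from $i$ to $a$ would decrease $F_v$. So all entries are smaller than the length of the interval $[m,1-m]$, and some partial sum of them lies in this interval.
\item Suppose that $p_a=1-2m$. The other entries are at most $m$ and add up to $2m$. There is a set $A'\subseteq N\setminus\{a\}$ with $2m/3\le p(A')\le m$. To see this, take a single entry of size at least $2m/3$ if there is one. Otherwise some partial sum lies in $[2m/3,4m/3]$, and we take the corresponding set or its complement in $N\setminus\{a\}$. Now $A=A'\cup\{a\}$ has mass in $[1-4m/3,1-m]$, and $1-4m/3\ge m$ because $m\le3/7$.
\end{itemize}
Since $\theta m\le m$, Lemma~\ref{lem:step} gives a question with $\Psi(v')\ge\Psi_{P_a}(v')\ge\Psi(v)-\delta$ for both children $v'$. Hence $\Psi(v)\ge-\beta^{-1}\ln n-\delta|v|$ at every vertex. The lemma follows from~\eqref{eq:readoff} for $P_a$, with the masses $1-2m,m,m$ on the three best players.
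\end{proof}

\section{Tournament Robustness}\label{sec:robust}

We first characterize robust trees in terms of protocols. We then treat the threshold, the height, and the imbalance, in this order.

\subsection{Tournaments and Protocols of Variable Length}

Consider a protocol on a tournament tree $T$.

\begin{definition}
Player $i$ is \emph{excluded} at $v$ if the path from the root to $v$ contains an edge from a vertex $u$ to its child $u'$ with $e_i(u')>\alpha d(u)$. Otherwise, $i$ is \emph{alive} at $v$.
\end{definition}

We use two simple facts. A player who is alive at $u$ has $e_i(u)\le\alpha d(u)$, and so stays alive at the child that it points to. A player who is not plausible at a leaf $v$ is excluded there, since the parent $u$ of $v$ has $d(u)=|v|$.

\begin{lemma}\label{lem:char}
A tournament tree $T$ is $\alpha$-robust if and only if there is a protocol on $T$ such that, at each leaf, all players other than its label are excluded. In particular, the tree of an $\alpha$-code is $\alpha$-robust.
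\end{lemma}

\begin{proof}
Suppose that there is such a protocol, and consider a conduction in which the strongest player $x$ does not win the root. Walk down through vertices that $x$ does not win, following the pointer of $x$ whenever possible. If this is impossible at an inner vertex $v$, then $x$ wins the child it points to but does not win $v$. So the game at $v$ is manipulated, and we can move to the other child. The walk ends at a leaf not labeled $x$, where $x$ is excluded because of some edge $(u,u')$. A shortest run through $u$ then contains at least $e_x(u')>\alpha d(u)$ manipulated games. Hence $T$ is $\alpha$-robust.

Conversely, let $T$ be $\alpha$-robust. We define the pointers of each player $x$ separately. Fix a winner function for which $x$ is strongest. Call a pair $(v,j)$ \emph{weak} if the subtree at $v$ has a conduction in which $x$ does not win $v$, and in which every run through $v$, of length $s$ say, has at most $\alpha s-j$ manipulated games inside the subtree. Working downwards, we maintain that $(v,e_x(v))$ is not weak whenever $x$ is alive at $v$. This holds at the root. Where $x$ is excluded, its pointers are arbitrary.

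Let $x$ be alive at an inner vertex $v$, and let $j=e_x(v)$. There is a child $u$ such that $(u,j)$ is not weak, since otherwise an honest game at $v$ would show that $(v,j)$ is weak. Let $x$ point to $u$. Suppose that $x$ is alive at the other child $u'$, so that $j+1\le\alpha d(v)$. If $(u',j+1)$ were weak, then we could conduct the subtree at $u$ honestly and promote the winner of $u'$ to $v$. This would again make $(v,j)$ weak. So the invariant holds at both children.

Finally, let $x$ be alive at a leaf $v$. Then $e_x(v)\le\alpha|v|$. Since $(v,e_x(v))$ is not weak, the label of $v$ is $x$.
\end{proof}

In the lower bounds, a robust tree is always equipped with such a protocol. Thus at most one player is alive at each leaf.

\subsection{The Threshold}

\begin{theorem}\label{thm:threshold}
Let $n\ge3$. No tournament tree is $\alpha$-robust for $\alpha\ge1/2$. For $\alpha=1/2-\eps$ with $0<\eps<1/2$ and every integer $d\ge0$, there is an $\alpha$-robust tree $T$ with
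\[
d(T)\ge d\qquad\text{and}\qquad h(T)\le2^{O(\log^2(1/\eps))}\,(d+\log n).
\]
\end{theorem}

We build the tree from the root. Its current ends are either finished leaves or \emph{open} vertices, which are extended later. A finished leaf of depth $D$ below a vertex $u$ guarantees $d(u)\le D$. So any exclusion that we deduce from it remains valid in the final tree. The next lemma is where byes are used.

\begin{lemma}\label{lem:ladder}
Let $\alpha=1/2-\eps$, let $v$ be an open vertex of depth $t\ge1$, and let $\emptyset\neq A\subseteq S\subseteq N$. Suppose that all players outside $S$ are excluded at $v$, and that
\[
e_i(v)+e_j(v)\ge(1-\eps)t+1\qquad\text{for all }i\in S\setminus A\text{ and }j\in S.
\]
Then $v$ can be extended, to depth at most $2t+1$, so that at each new leaf all players other than its label are excluded, and at each new open vertex all players outside $A$ are excluded.
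\end{lemma}

\begin{proof}
Let $a$ be a player with the fewest errors in $S$, and let $y=e_a(v)$. If $y>t/2$, then no player in $S$ is plausible, and we make $v$ a leaf.

Otherwise, let $D=2(t-y)+1>t$. Attach to $v$ a path of left children that ends at depth $D$ in a leaf labeled $a$. At each inner vertex of the path we ask $\{a\}$, and the right child is open. At the new leaf, every player in $S\setminus\{a\}$ has at least $y+D-t=(D+1)/2$ errors and is excluded. Moreover $d(v)\le D$. Since $t\le2(t-y)$, every $i\in S\setminus A$ satisfies
\[
e_i(v)\ge t-y-\eps t+1\ge(1-2\eps)(t-y)+1>\alpha D.
\]
Hence $i$ is excluded at all proper descendants of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $T$ is $\alpha$-robust with $\alpha\ge1/2$. Two players $a,b$ point to the same child of the root. Move to that child, and continue with the \emph{two-player walk}: always follow the pointer of the one among $a,b$ with more errors, breaking ties arbitrarily. Their error counts differ by at most one, and their sum is at most $t-1$ at depth $t\ge1$. So both counts are at most $t/2$, and both players are still alive when the walk reaches a leaf. This is a contradiction.

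For the construction, let $L=\lceil12/\eps\rceil$, and let $t_0$ be the maximum of $d$ and $\lceil(2/\eps)(3L\ln n+6L^2+1)\rceil$. Begin with the complete binary tree of depth $t_0$, which ensures $d(T)\ge d$. If $n\le L+2$, its questions are arbitrary. Otherwise we take them from Lemma~\ref{lem:many}, so that every vertex $v$ of depth $t_0$ satisfies
\begin{equation}\label{eq:stageone}
e_{(1)}(v)+e_{(L+3)}(v)\ge(1-\eps)t_0+1,
\end{equation}
and we apply Lemma~\ref{lem:ladder} with $S=N$ and with the $L+2$ best players as $A$. In both cases, every open vertex now has a set $S$ of at most $L+2$ players such that all others are excluded.

Consider an open vertex of depth $t$ with its set $S$. If $|S|=1$, make it a leaf labeled with the remaining player. Otherwise, split $S$ into two halves whose sizes differ by at most one. Attach a complete binary tree of depth $q=\lceil(t+1)/\eps\rceil$ in which every question is the first half. At each of its ends, let $A$ be a half that erred on at most $q/2$ of these $q$ edges. For $i\in S\setminus A$ and $j\in S$ we then have
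\[
e_i+e_j\ge q\ge(1-\eps)(t+q)+1.
\]
So Lemma~\ref{lem:ladder} replaces $S$ by $A$. The new depths $t'$ satisfy $t'+1\le2(t+q)+2\le(4/\eps)(t+1)$.

After at most $\lceil\log(L+2)\rceil$ halvings on each branch, all ends are leaves. The tree is $\alpha$-robust by Lemma~\ref{lem:char}, and its height is at most $(2t_0+2)(4/\eps)^{\lceil\log(L+2)\rceil}$.
\end{proof}

This tree need not be an $\alpha$-code, since an excluded player may become plausible again further down. With a larger constant, this can be avoided.

\begin{proposition}\label{prop:codes}
For every fixed $0<\alpha<1/2$ there are $\alpha$-codes of height $O(\log n)$.
\end{proposition}

\begin{proof}
Use the same first $t_0$ levels, with $d=0$. From depth $t_0$ on, make a vertex a leaf as soon as at most one player is plausible. We proceed in phases. A phase starts at an inner vertex of some depth $t$, with a set $S$ that contains a plausible player and satisfies
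\begin{equation}\label{eq:wall}
e_i+e_j\ge2\alpha t+2\qquad\text{for all }i\notin S\text{ and }j\in S.
\end{equation}
At depth $t_0\ge1/\eps$, this holds for the $\min\{n,L+2\}$ best players by~\eqref{eq:stageone}. By~\eqref{eq:wall}, all plausible players lie in $S$, and there are at least two of them.

Choose $c\in S$ and ask $S'=S\setminus\{c\}$ on the next $q=\lceil(t+1)/\eps\rceil$ levels. For $i\notin S$ and $j\in S'$, the sum $e_i+e_j$ grows by one on each edge, so~\eqref{eq:wall} persists for these pairs. We claim that $S'$ contains a plausible player at every inner vertex of the phase. This holds at the start. If $j\in S'$ is plausible at a vertex, then $e_j(u)\le\alpha|u|+1$ at each child $u$, so no player outside $S$ is plausible at $u$. If $u$ is not a leaf, then two players of $S$ are plausible there, and one of them lies in $S'$.

At the end of the phase, $e_c+e_j\ge q\ge2\alpha(t+q)+2$ for all $j\in S'$. So the next phase can start with $S'$. There are at most $L+1$ phases on each branch, and each multiplies the depth by $O(1/\eps)$.
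\end{proof}

\subsection{The Optimal Height}

For $0<\alpha<1/2$, let
\[
m_\alpha=\frac{1-\alpha}{3-4\alpha},\qquad\text{so that}\qquad m_\alpha-\alpha=\frac{(1-2\alpha)^2}{3-4\alpha}.
\]
We have $1/3<m_\alpha<1/2$, and $m_\alpha\le3/7$ exactly if $\alpha\le2/5$. On $[0,m_\alpha]$, the function $x^{m_\alpha}(1-x)^{1-m_\alpha}$ increases from $0$ to $2^{-H(m_\alpha)}>1/2$. Let $\tau_\alpha$ be the point of this interval where it equals $1/2$. Define
\[
R(\alpha)=1+\alpha\log\tau+(1-\alpha)\log(1-\tau),\qquad\text{where }\tau=\min\{\alpha,\tau_\alpha\}.
\]

\begin{theorem}\label{thm:height}
Fix $0<\alpha<1/2$ and let $n\to\infty$. Every $\alpha$-robust tree has height at least $(1-o(1))\log n/R(\alpha)$. If $\alpha\le2/5$, then there is an $\alpha$-code, and hence an $\alpha$-robust tree, of height at most $(1+o(1))\log n/R(\alpha)$.
\end{theorem}

For $\alpha<1/3$, replacing $m_\alpha$ by $1/3$ turns $\tau_\alpha$ into the smaller number $(3-\sqrt5)/4$, and $R(\alpha)$ into the Berlekamp--Zigangirov rate. The expression for $R(\alpha)$ is strictly increasing in $\tau\le\alpha$. So byes strictly reduce the height for $(3-\sqrt5)/4<\alpha<1/3$. Numerically, $R(\alpha)$ equals the Hamming bound $1-H(\alpha)$ up to $\alpha\approx0.269$.

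For the construction, we leave the protocol of Lemma~\ref{lem:three} as soon as it suffices to decide between the two best players. The right moment is determined by
\[
Z(v)=\alpha\,e_{(2)}(v)+(1-\alpha)\,e_{(3)}(v).
\]

\begin{lemma}\label{lem:duel}
Let $0<\alpha<1/2$, let $d\ge0$ be an integer, and let $v$ be an open vertex of depth $t$ with $Z(v)\ge\alpha t+1$ and $e_{(3)}(v)>\alpha d$. Then the protocol can be finished below $v$ so that every leaf has at most one plausible player, and has depth between $d$ and
\[
\max\Bigl\{d,\ t,\ \frac{t-e_{(1)}(v)-e_{(2)}(v)}{1-2\alpha}+1\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the best and the second best player at $v$. Ask $\{b\}$ repeatedly. Stop at the first vertex of depth at least $d$, possibly $v$ itself, at which at most one player is plausible.

Let $c\notin\{a,b\}$. On each new edge exactly one of $b,c$ errs. Since $1-\alpha\ge\alpha$, every vertex $u$ of the subtree satisfies
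\begin{equation}\label{eq:duel}
\alpha\,e_b(u)+(1-\alpha)\,e_c(u)\ge\alpha|u|+1.
\end{equation}
We show by induction that no such $c$ is plausible at a vertex $u$ of the subtree with $|u|\ge d$. At depth $\max\{d,t\}$ this holds because $e_c(v)>\alpha d$ and $e_c(v)\ge Z(v)>\alpha t$. If $u$ is deeper, then two players are plausible at its parent, and by induction these are $a$ and $b$. So $e_b(u)\le\alpha|u|+1$, and~\eqref{eq:duel} gives $e_c(u)\ge\alpha|u|+1$.

Hence $a$ and $b$ are plausible at every inner vertex $u$ of the subtree with $|u|\ge d$. Exactly one of them errs on each new edge, so $e_a(v)+e_b(v)+|u|-t\le2\alpha|u|$. This gives the bound on the depth.
\end{proof}

The next lemma provides the matching attack.

\begin{lemma}\label{lem:attack}
Let $0<\alpha<1/2$ and let $T$ be $\alpha$-robust. Suppose that three players are alive at a vertex $v$ of depth $t$, each with at most $j$ errors. Then
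\begin{align}
(1-2\alpha)\,h(T)&>\alpha\,d(T)+t-3j-2,\label{eq:attack1}\\
(1-2\alpha)^2\,h(T)&>(1-\alpha)t-(3-4\alpha)j-2.\label{eq:attack2}
\end{align}
\end{lemma}

\begin{proof}
Starting at $v$, follow the majority of the three pointers for as long as this keeps all three players alive. We stop at an inner vertex $u$, where the next step would exclude the one dissenting player $c$. So $y=e_c(u)$ satisfies
\begin{equation}\label{eq:y}
y+1>\alpha d(u).
\end{equation}
From $u$, continue with the two-player walk for the other two players $a,b$, for as long as this keeps both alive. We stop at an inner vertex $z$ with
\[
\min\{e_a(z),e_b(z)\}+1>\alpha d(z)\ge\alpha(|z|+1).
\]
On each edge between $v$ and $u$, at most one of $a,b,c$ errs. On each edge between $u$ and $z$, at most one of $a,b$ errs. Hence $e_a(z)+e_b(z)+y\le3j+|z|-t$. Since $h(T)\ge|z|+1$, we obtain
\begin{equation}\label{eq:hy}
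(1-2\alpha)h(T)>y+t-3j-1.
\end{equation}
Together with~\eqref{eq:y} and $d(u)\ge d(T)$, this proves~\eqref{eq:attack1}.

Now consider the leaf of a shortest run through $u$. One of $a,b$ is excluded there, say $b$. Since $b$ is alive at $u$, the edge that excludes it lies below $u$, and so $e_b(u)+d(u)-|u|>\alpha d(u)$. The number $|u|-e_b(u)$ counts the edges above $u$ on which $b$ does not err. These include at least $t-j$ edges above $v$. They also include all edges between $v$ and $u$ on which $c$ errs, and there are at least $y-j$ of those. Thus $(1-\alpha)d(u)>t-2j+y$. By~\eqref{eq:y} we get $(1-\alpha)(y+1)>\alpha(t-2j+y)$, and hence
\[
(1-2\alpha)y>\alpha(t-2j)-1.
\]
Multiplying~\eqref{eq:hy} by $1-2\alpha$ and inserting this bound gives~\eqref{eq:attack2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Write $m=m_\alpha$, $\beta=\ln\frac{1-\tau}\tau>0$, and $\mu=\mu(\beta)$. The affine function
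\[
\lambda(x)=1+x\log\tau+(1-x)\log(1-\tau)=\frac{\beta(\mu-x)}{\ln2}
\]
satisfies $\lambda(\tau)=1-H(\tau)$ and $\lambda(\alpha)=R(\alpha)$. Also $\lambda(m)\le0$, with equality if $\tau=\tau_\alpha$. In both cases, $\tau=\alpha$ and $\tau=\tau_\alpha$, it follows that
\begin{equation}\label{eq:tangent}
\alpha<\mu\le m\qquad\text{and}\qquad\frac{m-\tau}{m-\alpha}=\frac{1-H(\tau)}{R(\alpha)}.
\end{equation}

\emph{Lower bound.} Let $T$ be $\alpha$-robust. Fix $0<\eta<1$, and let $t=\lfloor(1-\eta)\log n/(1-H(\tau))\rfloor$ and $j=\lfloor\tau t\rfloor$. Call a binary string of length $t$ with $j$ ones \emph{good} if, for every $s$, its prefix of length $s$ has at most $js/t$ ones. Every string with $j$ ones has a good cyclic shift: start it after a prefix that maximizes the number of ones minus $js/t$. So there are at least $\binom tj/t=2^{(H(\tau)-o(1))t}$ good strings.

For counting purposes, continue the protocol arbitrarily below the leaves of $T$ down to depth $t$. A player and a good string determine a vertex of depth $t$, by letting the player err exactly at the ones. For a fixed player, different strings give different vertices. For large $n$ we have $n\binom tj/t>2\cdot2^t$, so some vertex $v$ arises for three players. These players are plausible at every vertex on the path to $v$. They are therefore alive as long as the path stays in $T$. So the path meets no leaf of $T$, and $v$ is a vertex of $T$. Now~\eqref{eq:attack2} and~\eqref{eq:tangent} give
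\[
h(T)\ge\frac{m-\tau}{m-\alpha}\,t-O(1)=(1-\eta)\frac{\log n}{R(\alpha)}-O(1).
\]

\emph{Upper bound.} Let $\alpha\le2/5$, fix $0<\delta<\mu-\alpha$, and put $\mu'=\mu-\delta$. Take the protocol of Lemma~\ref{lem:three} with $m_0=m$. After multiplication by $3-4\alpha$, its guarantee at a vertex of depth $t$ reads
\begin{equation}\label{eq:guarantee}
(1-2\alpha)(e_{(1)}+e_{(2)})+Z\ge(3-4\alpha)(\mu't-K).
\end{equation}
Follow each branch to the first vertex with $Z\ge\alpha t+1$. Since $Z$ grows by at most one per edge, we have $Z\le\alpha t+2$ up to and including this vertex. Since $e_{(1)},e_{(2)}\le Z$, inequality~\eqref{eq:guarantee} gives $Z\ge\mu't-K$. So this vertex exists, and its depth $t$ is at most
\[
t^\star=\frac{K+2}{\mu'-\alpha}.
\]
At this vertex, \eqref{eq:guarantee} and $Z\le\alpha t+2$ give
\begin{align*}
(1-2\alpha)(t-e_{(1)}-e_{(2)})&\le(1-\alpha)t+2-(3-4\alpha)(\mu't-K)\\
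&\le(3-4\alpha)\bigl((m-\mu')t+K+2\bigr)\\
&\le(3-4\alpha)(m-\alpha)\,t^\star=(1-2\alpha)^2\,t^\star.
\end{align*}
Lemma~\ref{lem:duel} with $d=0$ finishes the branch within depth $t^\star+1$. We obtain an $\alpha$-code of height at most $\ln n/(\beta(\mu-\delta-\alpha))+O(1)$, where the constant depends only on $\alpha$ and $\delta$. Since $\beta(\mu-\alpha)=R(\alpha)\ln2$ and $\delta$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Bounded Imbalance}

Finally, we determine how much imbalance is needed for fractions between $1/3$ and $3/7$. The case $\kappa=1$ is Berlekamp's threshold.

\begin{theorem}\label{thm:imbalance}
Let $n\ge3$, $\alpha>0$, and $\kappa\ge1$. If an $\alpha$-robust tree has imbalance at most $\kappa$, then
\[
\alpha<\frac\kappa{2\kappa+1}+\frac1{\log n}.
\]
Conversely, if $\kappa\le3$ and $\alpha<\kappa/(2\kappa+1)$, then there is an $\alpha$-robust tree of imbalance at most $\kappa$ and height $O(\log n)$, where the constant depends only on $\alpha$ and $\kappa$.
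\end{theorem}

\begin{proof}
Let $T$ be $\alpha$-robust, with height $h$ and $d(T)\ge h/\kappa$. By Theorem~\ref{thm:threshold} we have $\alpha<1/2$. Inequality~\eqref{eq:attack1} at the root gives $(1-2\alpha)h>\alpha h/\kappa-2$, that is, $\alpha<\frac\kappa{2\kappa+1}(1+2/h)$. The first claim follows from $h\ge\log n$.

For the second claim, the assumptions give $\alpha<3/7$ and $\alpha<\kappa(1-2\alpha)$. Choose $\delta>0$ with $\alpha+\delta<3/7$ and $\alpha+3\delta<\kappa(1-2\alpha)$. Take the protocol of Lemma~\ref{lem:three} with $m_0=3/7$ and with $\beta$ such that $\mu(\beta)=3/7$. For $m=3/7$ and $m=1/3$, it guarantees at depth $t$ that
\begin{align}
e_{(3)}\ \ge\ Z\ \ge\ \tfrac17\bigl(e_{(1)}+3e_{(2)}+3e_{(3)}\bigr)&\ge(3/7-\delta)t-K,\label{eq:g1}\\
e_{(1)}+e_{(2)}+e_{(3)}&\ge(1-3\delta)t-3K.\label{eq:g2}
\end{align}
Let $d=C\lceil\log n\rceil$ for a sufficiently large integer $C=C(\alpha,\kappa)$. Since $K=O(\log n)$, this makes $(K+1)/d$ as small as we need.

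Follow each branch to the first vertex with $e_{(3)}>\alpha d$. Its depth $t$ exceeds $\alpha d$, and $t\le d$ by~\eqref{eq:g1}. Since $t>\alpha d$, inequality~\eqref{eq:g1} also gives $Z\ge\alpha t+1$. So Lemma~\ref{lem:duel} applies. At this vertex $e_{(3)}\le\alpha d+1$, so~\eqref{eq:g2} gives
\[
\frac{t-e_{(1)}-e_{(2)}}{1-2\alpha}+1\le\frac{(\alpha+3\delta)d+3K+1}{1-2\alpha}+1\le\kappa d.
\]
We obtain an $\alpha$-code in which all leaves have depth between $d$ and $\kappa d$. Its tree is $\alpha$-robust by Lemma~\ref{lem:char}.
\end{proof}

\section{Conclusion}

The limit of $1/3$ on the fraction of manipulated games is a property of balanced trees. With byes, binary tournaments of polynomial size tolerate every fixed fraction below $1/2$, which is optimal for three or more players. We determined the asymptotically optimal height for fractions up to $2/5$, and the threshold for imbalance up to $3$. The following questions remain open.
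\begin{itemize}
\item What is the optimal height for $2/5<\alpha<1/2$? For $\alpha=1/2-\eps$ and $\eps\to0$, a Taylor expansion gives $R(\alpha)=\Theta(\eps^3)$. So the coefficient of $\log n$ lies between $\Omega(\eps^{-3})$ and $2^{O(\log^2(1/\eps))}$.
\item What is the threshold for imbalance $\kappa>3$?
\item Can paths of different lengths also make general Boolean formulas more resilient to short-circuit errors~\cite{KLR,BEGY}, if the budget of each path is proportional to its own length?
\end{itemize}

\end{document}
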